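# The Representational Capacity of Convolutional Coupling Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Which distributions can a convolutional normalizing flow represent? Existing universality theorems for coupling flows fix the dimension and let every unit see the whole input. Flows for images and lattice fields instead share their weights, see a bounded window, and are scored in bits per dimension. We answer the question in this setting. For every ergodic random field with finite variance and finite entropy rate, two additive coupling layers and a constant rescaling make the Kullback–Leibler divergence per site arbitrarily small. One set of weights serves all large lattices, and the same flows reproduce the local statistics and the entropy rate of the target. Two layers are necessary, and linear layers fail at every depth even for Gaussian targets. On finite mixtures of ergodic fields we compute the least error of additive flows exactly. Three affine layers are universal without any ergodicity assumption.

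## 1 Introduction

Coupling flows (Dinh et al., 2015, 2017; Kingma and Dhariwal, 2018) are generative models with exact likelihoods and parallel sampling. Each layer freezes part of its input and transforms the rest by an affine map, whose coefficients a network computes from the frozen part.

For spatial data this network, the conditioner, is convolutional. Flows are also used to sample lattice field theories (Albergo et al., 2019), where their behavior as the lattice grows is a central concern (Del Debbio et al., 2021; Abbott et al., 2023). Approximation theory has not covered this use. Its constructions treat each coordinate differently and change with the dimension, whereas a convolutional flow must apply one local rule everywhere.

We therefore ask: *can a coupling flow with shared weights and a finite receptive field reach the optimal number of bits per dimension, and how many layers does it need?*

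We show that it can, and that for ergodic targets the answer is exactly two layers. These may be additive, so the flow preserves volume up to a constant. This holds despite an obstruction in the Fourier domain, which keeps linear flows of any depth away from targets as simple as the Gaussian free field. For mixtures, additive flows meet an obstruction of the same form, with components in place of frequencies. Data-dependent scales remove it, and three affine layers suffice for every stationary target with finite variance and finite entropy rate.

## 2 Related Work

Papamakarios et al. (2021) asked whether fewer than $D$ coupling layers can be universal in dimension $D$. Teshima et al. (2020) proved distributional universality of affine couplings interleaved with invertible linear maps, and Huang et al. (2020) proved it on a padded space. The closest result to ours is that of Koehler et al. (2021): three affine layers without padding are universal in Wasserstein distance. Lee et al. (2021) obtained well-conditioned approximations of padded log-concave laws. All of these works use fully connected conditioners in a fixed dimension, and none controls the likelihood. We treat local, weight-shared conditioners and control the likelihood per site.

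Draxler et al. (2024) showed that volume-preserving flows are not universal in Kullback–Leibler (KL) divergence in a fixed dimension. They also proved universality of deep affine couplings under a different, loss-based notion of convergence. We find that the cost of preserving volume vanishes per site for ergodic fields and persists for mixtures. Good likelihood does not imply good samples (Theis et al., 2016), so our two-layer theorem guarantees both.

Flows with symmetry were studied by Köhler et al. (2020) and Bose et al. (2021), and Li et al. (2022) proved universality of deep convolutional networks for shift-equivariant maps. These results concern a fixed finite-dimensional space. On a fixed grid a large enough filter sees everything, so they do not address a receptive field chosen before the lattice.

Our techniques come from information theory and ergodic theory. The random codebooks are Shannon's (1959). Turning block codes into stationary codes with Rokhlin towers and synchronization signals goes back to Gray and Ornstein (1976) and Gray et al. (1980), and Baire category arguments for stationary codes appear in Burton et al. (2000). Huang et al. (2020) observed that a variational autoencoder is a pair of coupling layers on a padded space. We show that half of the data can replace the padding, so that two coupling layers implement a source–channel code.

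## 3 Preliminaries

A *field* is a stationary process $W=(W_i)_{i\in\mathbb Z^d}$ with law $P$ and values $W_i=(X_i,Y_i)\in\mathbb R^a\times\mathbb R^b$. Here $a,b\ge1$ and $c=a+b$. Shifts act by $(\theta_jw)_i=w_{i+j}$. Throughout, $B=\{0,\dots,\ell-1\}^d$ is a cube with $k=\ell^d$ sites. With $h$ denoting differential entropy, the entropy rate is
$$\bar h(P)=\lim_{k\to\infty} h(W_B)/k=\inf_B h(W_B)/k .$$
A field is *regular* if $\mathbb E|W_0|^2<\infty$ and $\bar h(P)>-\infty$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $\operatorname{clip}_M$ for coordinatewise projection onto $[-M,M]$.

**Conditioners.** A function $u$ of a configuration $y$ defines the configuration $u[y]_i=u(\theta_iy)$. We call $u$ *convolutional* if it is a bounded function of finitely many sites computed by a ReLU network. Such a function is Lipschitz, and $y\mapsto u[y]$ is an ordinary CNN.

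**Affine flows.** An affine coupling layer fixes $y$ and sets
$$x\leftarrow e^{s[y]}\odot x+t[y],$$
with $s,t$ convolutional, or does the same with $x$ and $y$ exchanged. A flow $T$ of depth $L$ consists of $L$ layers followed by a *normalization*, which applies a constant shift and a constant positive scale to each channel. The *model field* $Q_T$ is the law of $T^{-1}$ applied to standard white noise.

**Additive flows.** A layer is additive if $s=0$. A flow of such layers is the convolutional version of NICE (Dinh et al., 2015).

**Linear flows.** In a linear layer, $s$ is constant and $t$ is replaced by an affine function of finitely many sites.

Checkerboard masks are included. The even sublattice is isomorphic to $\mathbb Z^d$, and pairing each even site with one odd neighbor gives $a=b=1$. Ergodicity then refers to even shifts.

Run on $B$ with zero or periodic padding, a flow defines a density $q_B$ on $\mathbb R^{ck}$. Its *gap* is the excess log loss per site,
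$$\Delta(P,T)=\lim_{k\to\infty}\frac1k\,\mathrm{KL}(P_B\,\|\,q_B).$$
The weights stay fixed in this limit. A family of flows is *universal* for a class of fields if $\inf_T\Delta(P,T)=0$ for every $P$ in the class.

**Lemma 1 (Loss Formula).** *Let $P$ be regular and $Z=T(W)$. Let $\lambda_0$ be the sum of all log-scales applied at the origin, including those of the normalization. Then*
$$\Delta(P,T)=\tfrac12\mathbb E|Z_0|^2+\tfrac c2\log2\pi-\mathbb E\lambda_0-\bar h(P).\tag{1}$$

The proof is in Appendix A. We use two consequences. Let
$$\gamma(\sigma,\tau)=a\log\sigma+b\log\tau+\tfrac c2\log(2\pi e)$$
be the entropy rate of white noise with standard deviations $\sigma$ and $\tau$ on the two halves. Suppose the coupling layers have total log-scale $\lambda_0'$ and output $(X',Y')$ with $\mathbb E|X_0'|^2\le a\sigma^2$ and $\mathbb E|Y_0'|^2\le b\tau^2$. Normalizing by $\sigma$ and $\tau$ gives
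$$\Delta(P,T)\le\gamma(\sigma,\tau)-\mathbb E\lambda'_0-\bar h(P).\tag{2}$$
In the other direction, if $\lambda_0$ is constant, the inequality $z\ge1+\log z$ gives, for any $m>0$,
$$\mathbb E|Z_0|^2\ge\frac{c\,m\,e^{2\lambda_0/c}}{2\pi e}\quad\Longrightarrow\quad\Delta(P,T)\ge\tfrac c2\log m-\bar h(P).\tag{3}$$

An additive flow thus has a single task. It cannot change the entropy rate, and it must lower the variances to the least values compatible with that rate.

## 4 Linear Flows

Let $P$ be Gaussian with a continuous, positive definite spectral density matrix $F(\omega)$. Write $\langle\cdot\rangle$ for the average over frequencies, normalized so that $\operatorname{Cov}W_0=\langle F\rangle$. The Kolmogorov–Szegő formula reads $\bar h(P)=\langle h_\omega\rangle$, where $h_\omega=\frac12\log\det(2\pi eF(\omega))$.

**Theorem 2 (Linear Barrier).** *Every linear flow, whatever its depth and filter sizes, satisfies*
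$$\Delta(P,T)\ge\tfrac c2\log\langle e^{2h_\omega/c}\rangle-\langle h_\omega\rangle .$$
*The right side is positive unless $\det F$ is constant.*

*Proof.* The Fourier symbol $\hat T(\omega)$ is the product of the symbols of the layers and of the normalization. Each factor is triangular with a constant diagonal, so $\det\hat T(\omega)=e^{\lambda_0}$. The arithmetic–geometric mean inequality gives
$$\mathbb E|Z_0|^2\ge\langle\operatorname{tr}\hat TF\hat T^*\rangle\ge c\,e^{2\lambda_0/c}\langle(\det F)^{1/c}\rangle .$$
Apply (3). Positivity follows from strict convexity of the exponential. ∎

Young (2026) uses this layerwise Fourier factorization to bound depth and filter support in convolutional neural processes. The constant determinant is familiar from lifting schemes (Daubechies and Sweldens, 1998).

**Example 3 (Free Field).** Take the Gaussian field with spectral density $(\mu^2+2d-2\sum_j\cos\omega_j)^{-1}$, where $\mu>0$, and a checkerboard mask. Then $1/\det F=(\mu^2+2d)^2-4(\sum_j\cos\omega_j)^2$ is not constant. Linear flows therefore have a positive gap that no increase in depth removes. The field is ergodic, so the next section shows that two nonlinear layers remove it.

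## 5 Additive Flows

### 5.1 Ergodic Fields

**Proposition 4 (One Layer Is Not Enough).** *If all coordinates of $W$ are independent and uniform on $[0,1]$, every affine flow of depth one has $\Delta(P,T)\ge\frac12\log(\pi e/6)>0$.*

*Proof.* Under the model, the frozen coordinates are independent Gaussians. Passing to this marginal cannot increase the divergence. A uniform law has divergence at least $\frac12\log(\pi e/6)$ from any Gaussian. ∎

**Theorem 5 (Two Additive Layers Suffice).** *Let $P$ be regular and ergodic, with $\mathbb E|W_0|^p<\infty$ for some $p\ge2$. There are additive flows $T_n$ of depth two such that:*

*(a) $\Delta(P,T_n)\to0$;*

*(b) $\mathbb E_{Q_{T_n}}\Psi\to\mathbb E_P\Psi$ for every continuous function $\Psi$ of finitely many sites with $|\Psi(w)|\le C(1+|w|^p)$;*

*(c) $\bar h(Q_{T_n})\to\bar h(P)$.*

*Proof sketch.* The layers are
$$X'=X+t[Y],\qquad Y'=Y-r[X'].\tag{4}$$

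*(1) A code for the data.* On a large block, the first layer quantizes $Y$ with error $\tau$ per coordinate and adds to $X$ a codeword of amplitude $\sigma$ that names the quantized value. The second layer decodes this value, treating $X$ as channel noise, and subtracts it from $Y$. For small $\tau$, a volume count shows that decoding succeeds when $\gamma(\sigma,\tau)$ slightly exceeds $\bar h(P)$. By (2), the gap is then small.

*(2) A code for the noise.* When $\gamma(\sigma,\tau)$ is slightly below $\bar h(P)$, the dual construction makes the inverse of (4) send Gaussian blocks to blocks with the statistics of $P$.

*(3) Weight sharing.* Each code lets its own input choose the block positions. The encoding layer marks them with sparse pulses of negligible energy, which the decoding layer detects.

*(4) Gluing.* Local averages tell the inputs of the two codes apart, so one pair of conditioners can contain both.

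Appendix B gives the complete argument. ∎

Flows for lattice models are usually trained in reverse KL divergence. Per site, and up to a constant, this objective is the free energy $\mathbb E_Q\Psi-\bar h(Q)$ of a local energy $\Psi$. Its stationary minimizers are the *equilibrium states*. Parts (b) and (c) give the following.

**Corollary 6 (Variational Universality).** *Let $P$ and $\Psi$ be as in Theorem 5, with $P$ an equilibrium state of $\Psi$. Then the infimum of the free energy over additive flows of depth two is the equilibrium free energy.*

No mixing rate or uniqueness of the equilibrium state is assumed, so the corollary also applies at phase transitions.

### 5.2 Mixtures

**Theorem 7 (Exact Cost of Preserving Volume).** *Let $P=\sum_j\pi_jP_j$ be a finite mixture of distinct regular ergodic fields with entropy rates $h_j$. For every $L\ge3$, the infimum of $\Delta(P,T)$ over additive flows of depth $L$ is*
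$$\tfrac c2\log\sum_j\pi_je^{2h_j/c}-\sum_j\pi_jh_j .$$
*It vanishes exactly when all the $h_j$ are equal.*

This is the expression of Theorem 2 with components in place of frequencies. The proof is in Appendix C.

## 6 Affine Flows

**Theorem 8 (Three Affine Layers Suffice).** *Affine flows of depth three are universal for all regular fields. The first and last layers can be taken additive.*

*Proof sketch.* Ergodic components can have different entropy rates, and $Y$ alone need not tell them apart. The first layer adds to $Y$ a faint signal computed from $X$, after which $Y$ determines the component. The second layer rescales $X$ to equalize the entropy rates and adds the codeword of Theorem 5. The third layer decodes. The details are in Appendix C. ∎

## 7 The Expressiveness Hierarchy

**Theorem 9 (Hierarchy).** *For convolutional coupling flows:*

*(a) **Gaussian fields:** linear flows are not universal, even with unbounded depth.*

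*(b) **Regular ergodic fields:** the least universal depth is two, for both additive and affine flows.*

*(c) **All regular fields:** additive flows are not universal, even with unbounded depth, while affine flows are universal at depth three.*

Part (a) follows from Theorem 2, part (b) from Proposition 4 and Theorem 5, and part (c) from Theorems 7 and 8.

## 8 Discussion

Table 1 collects the results.

| Layers | Depth | Target | Least gap |
|---|---|---|---|
| Linear | any | Gaussian | at least $\frac c2\log\langle e^{2h_\omega/c}\rangle-\langle h_\omega\rangle$ |
| Affine | 1 | independent uniform | at least $\frac12\log(\pi e/6)$ |
| Additive | 2 | regular ergodic | $0$ |
| Additive | $\ge3$ | finite mixture | $\frac c2\log\sum_j\pi_je^{2h_j/c}-\sum_j\pi_jh_j$ |
| Affine | 3 | regular | $0$ |

*Table 1: Excess log loss per site.*

The two barriers that survive unbounded depth are conservation laws. A linear flow cannot move entropy between frequencies, and an additive flow cannot move it between components. Within one ergodic component, two nonlinear layers already redistribute it as well as any flow can.

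The results have several limits. They concern divergence per site, and the total divergence of a fixed flow may still grow with the volume. The conditioners approximate codebooks that are exponentially large in the block size. We give no bounds on width, receptive field or Lipschitz constant, and no guarantee for training. We also do not know whether two affine layers suffice for all regular fields.

For practice, the theorems suggest where the benefit of depth should be sought. Beyond three layers it must lie in size, conditioning or optimization, since the best attainable loss no longer changes. Data-dependent scales matter in a stronger sense when a data set mixes sources of different entropy. In that case no additive depth replaces them.

## Appendix A: Basic Lemmas

A stationary process $U$ is *aperiodic* if $\theta_jU\ne U$ almost surely for each $j\ne0$. Both halves of a regular field are aperiodic, because its finite marginals have densities. All processes constructed below are shift-equivariant functions of a common field, and hence jointly stationary.

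### A.1 Loss, Approximation and Entropy

*Proof of Lemma 1.* By the change of variables formula,
$$\mathrm{KL}(P_B\|q_B)=-h(W_B)+\sum_{i\in B}\mathbb E\big[\tfrac12|Z_i|^2+\tfrac c2\log2\pi-\lambda_i\big],$$
where $Z_i$ and $\lambda_i$ are computed on $B$. Outside a boundary strip of fixed width they agree with their values on $\mathbb Z^d$. The strip has $o(k)$ sites, and its terms are bounded uniformly in $B$. ∎

**Lemma 10 (Borel Conditioners).** *Let $1\le p<\infty$.*

*(a) If $V$ is stationary and $u$ is Borel with $u(V)\in L^p$, then $u(V)$ is an $L^p$ limit of $u_n(V)$ with $u_n$ convolutional. Any upper bound on the coordinates of $u$ can be retained.*

*(b) Apply finitely many coupling layers with Borel conditioners to a field with finite $p$th moment. Suppose that, on the field entering each layer, the shift is in $L^p$ and the log-scale is integrable and bounded above. Then convolutional layers of the same types approximate the output at the origin in $L^p$ and the log-scales in $L^1$.*

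*Proof.* (a) Truncate $u$, and use martingale convergence to pass to finitely many sites. Bounded continuous functions are dense in $L^p$ of this marginal. Approximate such a function by a ReLU network on a large compact set and clip the output, which ReLU units can do exactly.

(b) Convolutional layers are continuous under $L^p$ convergence of stationary inputs, since their conditioners are bounded, local and Lipschitz. Replace the layers one at a time, starting with the last. When a layer is replaced, its input is still the original one. By (a) and dominated convergence, its output and log-scale can be made to change arbitrarily little. All later layers are already continuous. ∎

**Lemma 11 (Conservation of Entropy).** *An additive layer with a square-integrable Borel conditioner maps a regular field to a regular field with the same entropy rate.*

*Proof.* Let $W'=(X+t[Y],Y)$. First let $t$ be convolutional, and let $B^\circ\subset B$ be a cube of $k-o(k)$ sites whose windows lie in $B$. The map $(X_{B^\circ},Y_B)\mapsto(X'_{B^\circ},Y_B)$ is a volume-preserving bijection. Subadditivity and the Gaussian upper bound on single-site entropies give
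$$h(W_B')\le h(X_{B^\circ},Y_B)+o(k)\le h(W_{B^\circ})+o(k).$$
So the layer does not increase $\bar h$. Neither does its inverse, and the rates are equal.

Next, $h(W_B)=\frac{ck}2\log2\pi+\frac12\mathbb E|W_B|^2-\mathrm{KL}(P_B\|\mathcal N(0,I))$ is upper semicontinuous under $L^2$ convergence. So is $\bar h$, being an infimum of such functions. Approximating a Borel $t$ by Lemma 10 therefore shows that the layer does not decrease $\bar h$. In particular $W'$ is regular, and the same argument applies to the inverse. ∎

### A.2 From Block Codes to Conditioners

We use the Rokhlin lemma for $\mathbb Z^d$ (Conze, 1972; Katznelson and Weiss, 1972). It states that for every aperiodic stationary $U$, cube $B$ and $\delta>0$, there is a Borel set $E$ with the following property. The cubes $i+B$ with $\theta_iU\in E$ are almost surely disjoint, and they cover the origin with probability at least $1-\delta$. Ergodicity is not required. We call these cubes *tiles* and the sites $i$ their *anchors*.

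**Lemma 12 (Tilings).** *Let $(U,V)$ be stationary with $U$ aperiodic, and let $\xi\ge0$ be an integrable function of $(U,V)$. There are tiles determined by $U$ that cover the origin with probability at least $1-1/k$ and satisfy $k\,\mathbb E[\xi;\ 0\text{ is an anchor}]\le\mathbb E\xi$.*

*Proof.* Take Rokhlin tiles with $\delta=1/k$. The $k$ events $\{-j\text{ is an anchor}\}$, $j\in B$, are disjoint, so the integral of $\xi$ over one of them is at most $\mathbb E\xi/k$. Move every anchor by that $j$. ∎

Suppose some tiles are selected by a shift-equivariant rule. For any jointly stationary integrable $\zeta$, summing over the position of the origin in its tile gives
$$\mathbb E[\zeta_0;\ 0\text{ lies in a selected tile}]=\mathbb E\Big[\sum_{j\in B}\zeta_j;\ B\text{ is a selected tile}\Big].\tag{5}$$

If $V_0\in L^p$, then $k\Pr(|V_0|>\eta k^{1/p})\to0$ for every $\eta>0$. We can therefore choose *pulse heights* $\rho_k$ with $\log k\le\rho_k=o(k^{1/p})$ such that
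$$\Pr\big(|V_i|\le\rho_k\text{ for all }i\in[-2\ell,2\ell]^d\big)\to1.\tag{6}$$

**Lemma 13 (Synchronization).** *Let $(U,V)$ be stationary, with $U$ aperiodic and $V_0\in L^p$. For each large $B$, let $f_B$ and $g_B$ be bounded Borel maps from $U$-blocks to $V$-blocks and from $V$-blocks to $U$-blocks, respectively. Assume that the coordinates of $f_B$ are at most $\log k$ in absolute value. Let $G_B$ be Borel sets with $\Pr((U_B,V_B)\in G_B)\to1$. Then there are tiles and bounded Borel conditioners $f,g$ such that, as $k\to\infty$:*

*(i) $f[U]=F+\Pi$, where $F_D=f_B(U_D)$ on each tile $D$, $F=0$ off the tiles, and $\|\Pi_0\|_p\to0$;*

*(ii) with probability tending to one, the origin lies in a **successful** tile, meaning a tile $D$ with $(U_D,V_D)\in G_B$ and $g\big[V+f[U]\big]_D=g_B(V_D+F_D)$.*

*Proof.* Apply Lemma 12 to the indicator of $(U_B,V_B)\notin G_B$. By (5), the origin lies in a tile whose block belongs to $G_B$ with probability tending to one. Let $\Pi$ equal $5\rho_k$ in the first channel at each anchor, and zero elsewhere. Then $\mathbb E|\Pi_0|^p\le(5\rho_k)^p/k\to0$.

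The conditioner $g$ declares a site to be an anchor when its first channel exceeds $2\rho_k$. At site $j$, suppose exactly one declared anchor $i$ has $j\in i+B$. Then $g$ removes the pulse at $i$, applies $g_B$ to the block $i+B$, and returns the entry at $j$. Otherwise it returns zero.

On the event in (6), every site of $[-2\ell,2\ell]^d$ is declared correctly: anchors have first channel at least $3\rho_k$, and other sites at most $2\rho_k$. These are all the sites consulted from the tile of the origin. ∎

### A.3 Random Codebooks

**Lemma 14 (Matching).** *Let $(U,V)$ be a pair of random vectors, $\mu$ a law on codewords $\alpha$, and $\phi(\alpha)$ a Borel vector of the same dimension as $V$. Let $\mathcal E(u)$ and $\mathcal D(z)$ be sets of codewords with Borel graphs. Suppose that $0<\beta_2\le\beta_1\le1$ and:*

*(i) for $(u,v)$ in a Borel set $\Gamma$, we have $\mu(\mathcal E(u))\ge\beta_1$, and each $\alpha\in\mathcal E(u)$ lies in $\mathcal D(v+\phi(\alpha))$;*

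*(ii) $\mu(\mathcal D(z))\le\beta_2$ for every $z$.*

*Then there are Borel maps $\mathrm{enc}$ and $\mathrm{dec}$ into a finite set of codewords such that*
$$\mathrm{enc}(U)\in\mathcal E(U)\quad\text{and}\quad\mathrm{dec}\big(V+\phi(\mathrm{enc}(U))\big)=\mathrm{enc}(U)$$
*with probability at least $\Pr((U,V)\in\Gamma)-3\sqrt{\beta_2/\beta_1}$.*

*Proof.* Draw $N=\lceil(\beta_1\beta_2)^{-1/2}\rceil$ independent codewords $\alpha_1,\dots,\alpha_N$. Let $\mathrm{enc}(u)$ and $\mathrm{dec}(z)$ be the first ones in $\mathcal E(u)$ and $\mathcal D(z)$, with $\alpha_1$ as default.

Fix $(u,v)\in\Gamma$. The probability that no codeword lies in $\mathcal E(u)$ is at most $e^{-N\beta_1}\le\sqrt{\beta_2/\beta_1}$. Otherwise let $J$ be the selected index. A decoding error requires $\alpha_i\in\mathcal D(v+\phi(\alpha_J))$ for some $i\ne J$. When $J\ne i$, the codeword $\alpha_J$ is also the first member of $\mathcal E(u)$ in the list with $\alpha_i$ deleted, and that list is independent of $\alpha_i$. Each $i$ therefore contributes probability at most $\beta_2$, and $N\beta_2\le2\sqrt{\beta_2/\beta_1}$. Average over $(U,V)$ and fix a good codebook. ∎

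### A.4 Typical Sets

**Lemma 15 (Lipschitz Code Lengths).** *Let $W$ be regular and $\varepsilon>0$. There are a shift-invariant random variable $H$, bounded below and with $\mathbb EH\le\bar h(P)+\varepsilon$, a constant $C$, and functions $\Phi_B:\mathbb R^{ck}\to\mathbb R$ such that*
$$\int e^{-\Phi_B}\le1,\qquad|\Phi_B(w)-\Phi_B(w')|\le C\sqrt k\,|w-w'|,\qquad\Phi_B(W_B)/k\to H\ \text{ in }L^1 .$$

*Proof.* *Step 1: One block.* Choose a cube $\Lambda$ with $h(W_\Lambda)\le|\Lambda|(\bar h(P)+\varepsilon/2)$, and let $p_\Lambda$ be the density of $W_\Lambda$. Let $\kappa_\delta$ denote a product of Laplace densities of scale $\delta\le1$. For $0<\beta<1$ put
$$\psi=-\log\big((1-\beta)\,p_\Lambda*\kappa_\delta+\beta\kappa_1\big).$$
This function is bounded below. It is $\delta^{-1}$-Lipschitz for the $\ell_1$ norm, because the inequality $\kappa_\delta(w+v)\le e^{|v|_1/\delta}\kappa_\delta(w)$ passes to mixtures. Moreover $\psi\le-\log(\beta\kappa_1)$, which is integrable under $p_\Lambda$.

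Along a sequence $\delta\to0$ we have $p_\Lambda*\kappa_\delta\to p_\Lambda$ almost everywhere. Fatou's lemma gives $\limsup\mathbb E\psi(W_\Lambda)\le h(W_\Lambda)-\log(1-\beta)$. Fix $\beta$ and $\delta$ so that $\mathbb E\psi(W_\Lambda)\le|\Lambda|(\bar h(P)+\varepsilon)$. Let $H$ be the conditional expectation of $\psi(W_\Lambda)/|\Lambda|$ given the invariant $\sigma$-field.

*Step 2: Large cubes.* Consider the $|\Lambda|$ translates of the grid partition of $\mathbb Z^d$ into copies of $\Lambda$. For each one, sum $\psi$ over the copies contained in $B$, and add $-\log\kappa_1$ for each of the $o(k)$ remaining sites of $B$. The result is the negative logarithm of a probability density. Let $\Phi_B$ be the average of these $|\Lambda|$ functions.

Convexity gives $\int e^{-\Phi_B}\le1$, and the Lipschitz bound holds with $C=\sqrt c/\delta$. Every translate of $\Lambda$ inside $B$ occurs in exactly one of the partitions, so the mean ergodic theorem gives the convergence. ∎

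**Definition 16 (Thin Fields).** A field is *$v$-thin* if there are $\eta>0$ and Borel sets $A_B,A_B^+\subset\mathbb R^{ck}$ such that $\Pr(W_B\in A_B)\to1$ and, for all large $B$:

- $\operatorname{vol}A_B^+\le e^{kv}$;
- $(x,y')\in A_B^+$ whenever $(x,y)\in A_B$ and $|y-y'|\le\eta\sqrt k$.

**Corollary 17.** *A regular ergodic field is $v$-thin for every $v>\bar h(P)$.*

*Proof.* In Lemma 15, $H$ is now a constant that is at most $\bar h(P)+\varepsilon$. Take $A_B=\{\Phi_B\le k(\bar h(P)+2\varepsilon)\}$, $A_B^+=\{\Phi_B\le k(\bar h(P)+3\varepsilon)\}$ and $\eta=\varepsilon/C$. The volume bound follows from $\int e^{-\Phi_B}\le1$. ∎

## Appendix B: Two-Layer Proofs

We use repeatedly that the ball of radius $\sigma\sqrt n$ in $\mathbb R^n$ has log-volume $\frac n2\log(2\pi e\sigma^2)+o(n)$.

### B.1 A Code for the Data

**Proposition 18.** *Let $W$ be $v$-thin, with finite second moment and $Y$ aperiodic, and let $\varepsilon>0$. For every sufficiently small $\tau$, with $\sigma$ defined by $\gamma(\sigma,\tau)=v+\varepsilon$, there are convolutional $t,r$ for which (4) satisfies*
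$$\mathbb E|X_0'|^2<a\sigma^2,\qquad\mathbb E|Y_0'|^2<b\tau^2 .$$

*Proof.* *Step 1: Parameters.* Fix $\delta\in(0,1)$ with $\varepsilon+c\log(1-\delta)>0$, and put $\sigma_1=(1-\delta)\sigma$ and $\tau_1=(1-\delta)\tau$. Then $\gamma(\sigma_1,\tau_1)>v$. Since $\sigma\to\infty$ as $\tau\to0$, we may assume that $\tau\sqrt b\le\eta$ and $\delta\sigma\sqrt a>\|X_0\|_2$.

*Step 2: The block code.* Let $\mathsf T\subset\mathbb R^{ak}$ consist of the vectors of length at most $\sigma_1\sqrt{ak}$ whose coordinates are at most $\log k$ in absolute value. The coordinate constraint removes at most a fraction $2ak\exp(-(\log k)^2/2\sigma_1^2)=o(1)$ of the ball. Let $\mathsf Y\subset\mathbb R^{bk}$ be the ball of radius $2k$.

Apply Lemma 14 to $(U,V)=(Y_B,X_B)$, with $\alpha=(\hat t,\hat y)$ uniform on $\mathsf T\times\mathsf Y$ and $\phi(\alpha)=\hat t$. Take
$$\mathcal E(y)=\{|\hat y-y|\le\tau_1\sqrt{bk}\},\qquad\mathcal D(z)=\{(z-\hat t,\hat y)\in A_B^+\},$$
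and let $\Gamma$ require $(x,y)\in A_B$ and $|y|\le k$. The probability of $\Gamma$ tends to one. For large $k$ the hypotheses hold with
$$\beta_1=\frac{\operatorname{vol}\{|y|\le\tau_1\sqrt{bk}\}}{\operatorname{vol}\mathsf Y},\qquad\beta_2=\frac{e^{kv}}{\operatorname{vol}\mathsf T\,\operatorname{vol}\mathsf Y}.$$
Their ratio is $\beta_2/\beta_1=\exp\big(k(v-\gamma(\sigma_1,\tau_1))+o(k)\big)\to0$.

*Step 3: The layers.* Apply Lemma 13 with $p=2$. Here $f_B$ is the entry $\hat t$ of the encoder, $g_B$ is the entry $\hat y$ of the decoder, and $G_B$ is the set on which the conclusion of Lemma 14 holds. Put $t=f$ and $r=\operatorname{clip}_Mg$. By (5), $\mathbb E|F_0|^2\le a\sigma_1^2$. Hence, for large $k$,
$$\|X_0'\|_2\le\|X_0\|_2+\sigma_1\sqrt a+o(1)<\sigma\sqrt a .$$

On a successful tile $D$ we have $|Y_D-g[X']_D|^2\le bk\tau_1^2$. Clipping is a contraction, so (5) gives
$$\|Y_0'\|_2\le\|Y_0-\operatorname{clip}_MY_0\|_2+\big(b\tau_1^2+4bM^2\,o(1)\big)^{1/2}.$$
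This is below $\tau\sqrt b$ if first $M$ and then $k$ is large. Lemma 10 makes $t$ and $r$ convolutional while preserving both strict inequalities. ∎

### B.2 A Code for the Noise

**Proposition 19.** *Let $P$ be as in Theorem 5, let $\varphi_1,\dots,\varphi_n$ be bounded Lipschitz functions of finitely many sites, and let $\varepsilon>0$. For sufficiently small $\tau$, define $\sigma$ by $\gamma(\sigma,\tau)=\bar h(P)-\varepsilon$, and let $(U,V)$ be white noise with standard deviations $\sigma$ and $\tau$. There are convolutional $t,r$ such that the field $W^*$ given by*
$$Y^*=V+r[U],\qquad X^*=U-t[Y^*]$$
*satisfies $\|W_0^*\|_p<\|W_0\|_p+\varepsilon$ and $|\mathbb E\varphi_m(W^*)-\mathbb E\varphi_m(W)|<\varepsilon$ for all $m\le n$.*

*Proof.* *Step 1: A bounded target.* Write $W=\tilde W+2MN$, where $N$ has integer coordinates and $\tilde W$ has coordinates in $[-M,M)$. Then $\tilde W$ is ergodic, $|\tilde W_0|\le|W_0|$, and $|N_0|\le|W_0|/M$. The Shannon entropy $\mathrm H(N_0)$ therefore tends to zero as $M\to\infty$, and $h(W_B)\le h(\tilde W_B)+k\,\mathrm H(N_0)$. Fix $M$ so that $\tilde W$ has entropy rate at least $\bar h(P)-\varepsilon/4$ and $|\mathbb E\varphi_m(\tilde W)-\mathbb E\varphi_m(W)|\le\varepsilon/4$ for all $m$.

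*Step 2: Many blocks have the right statistics.* Let $A$ be the set of $w\in[-M,M]^{ck}$ such that
$$\Big(\frac1k\sum_{i\in B}|w_i|^p\Big)^{1/p}\le\|W_0\|_p+\frac\varepsilon4,\qquad\Big|\frac1k\sum_i\varphi_m(\theta_iw)-\mathbb E\varphi_m(\tilde W)\Big|\le\frac\varepsilon4\quad(m\le n).$$
The second sum runs over the sites whose window lies in $B$. By ergodicity, $q=\Pr(\tilde W_B\in A)\to1$. Also
$$h(\tilde W_B)\le\log2+q\log\operatorname{vol}A+(1-q)\,ck\log(2M).$$
It follows that $\operatorname{vol}A\ge e^{k(\bar h(P)-\varepsilon/2)}$ for large $k$.

*Step 3: Large sections.* Let $\mathsf Y_s$ be the set of $y$ whose section $\{x:(x,y)\in A\}$ has volume at least $s$. Then
$$\operatorname{vol}A=\int_0^{(2M)^{ak}}\operatorname{vol}\mathsf Y_s\,ds .$$
Values of $s$ below $s_0=\operatorname{vol}A/(2(2M)^{bk})$ contribute at most half of this integral. The integral of $ds/s$ over the remaining range is $O(k)$. Hence some $s$ satisfies $s\operatorname{vol}\mathsf Y_s\ge e^{-o(k)}\operatorname{vol}A$.

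*Step 4: The block code.* Fix $\delta>0$ with $c\log(1+2\delta)<\varepsilon/2$, and take $\tau$ small enough that $\delta\sigma\ge M$. Let $\mathsf T\subset\mathbb R^{ak}$ be the ball of radius $(1+2\delta)\sigma\sqrt{ak}$.

Apply Lemma 14 to $(U_B,V_B)$, with $\alpha=(\hat t,\hat y)$ uniform on $\mathsf T\times\mathsf Y_s$ and $\phi(\alpha)=\hat y$. Take
$$\mathcal E(u)=\{(u-\hat t,\hat y)\in A\},\qquad\mathcal D(z)=\{|z-\hat y|\le(1+\delta)\tau\sqrt{bk}\}.$$
Let $\Gamma$ require $|u|\le(1+\delta)\sigma\sqrt{ak}$ and $|v|\le(1+\delta)\tau\sqrt{bk}$. Its probability tends to one. On $\Gamma$ we have $u-x\in\mathsf T$ for all $x\in[-M,M]^{ak}$. The hypotheses therefore hold with
$$\beta_1=\frac s{\operatorname{vol}\mathsf T},\qquad\beta_2=\frac{\operatorname{vol}\{|y|\le(1+\delta)\tau\sqrt{bk}\}}{\operatorname{vol}\mathsf Y_s}.$$
By Steps 2 and 3, $\beta_2/\beta_1\le\exp\big(k(c\log(1+2\delta)-\varepsilon/2)+o(k)\big)\to0$.

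*Step 5: The layers.* Apply Lemma 13. Now $f_B$ is the entry $\hat y$ of the encoder, whose coordinates are bounded by $M$, and $g_B$ is the entry $\hat t$ of the decoder. As before, $G_B$ is the set on which the code succeeds. Put $r=f$ and $t=\operatorname{clip}_{M'}g$.

Define a field $\hat W$ to be $(U_D-\hat t,\hat y)\in A$ on each successful tile $D$, and zero elsewhere. By (5),
$$\|\hat W_0\|_p\le\|W_0\|_p+\varepsilon/4,\qquad|\mathbb E\varphi_m(\hat W)-\mathbb E\varphi_m(W)|\le\varepsilon/2+o(1).$$

On successful tiles $Y^*-\hat Y=V+\Pi$, and each coordinate of $X_i^*-\hat X_i$ is at most $(|U_i|+M-M')_+$ in absolute value. The origin lies outside these tiles with probability $o(1)$, and there $|W_0^*|\le|U_0|+|V_0|+|\Pi_0|+\sqrt c\,(M+M')$. Taking first $M'$ and then $k$ large gives $\|W_0^*-\hat W_0\|_p\le C_1\tau$, where $C_1$ depends only on $b$ and $p$.

The functions $\varphi_m$ are Lipschitz and do not depend on $\tau$, so the required strict inequalities hold for small $\tau$. Lemma 10, applied to the two inverse layers, makes $t$ and $r$ convolutional. ∎

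### B.3 Gluing

*Proof of Theorem 5.* Fix $\varepsilon>0$ and $\varphi_1,\dots,\varphi_n$ as in Proposition 19.

*Step 1: Two pairs of conditioners.* For one sufficiently small $\tau$, define $\sigma_\pm$ by $\gamma(\sigma_+,\tau)=\bar h(P)+2\varepsilon$ and $\gamma(\sigma_-,\tau)=\bar h(P)-\varepsilon$. Corollary 17 and Proposition 18 give $(t_1,r_1)$ for $(\sigma_+,\tau)$. Proposition 19 gives $(t_2,r_2)$ for $(\sigma_-,\tau)$.

In the first construction, $t_1$ reads $Y$ and $r_1$ reads $X'$. In the second, $r_2$ reads $U$ and $t_2$ reads $Y^*$. All four processes are ergodic. Add small constants to $t_1$ and $r_2$ so that the first channels of $X'$ and $U$ have different means, as do those of $Y$ and $Y^*$. The strict inequalities of both propositions persist.

*Step 2: One pair.* Let $\chi(y)\in[0,1]$ be a piecewise linear function of the average of the first channel over $[-R,R]^d$. Choose it to be $1$ near the mean for $Y$ and $0$ near the mean for $Y^*$. With $K$ a bound on the coordinates of $t_1$ and $t_2$, put
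$$t=\operatorname{clip}_{K\chi}t_1+\operatorname{clip}_{K(1-\chi)}t_2 .$$
This conditioner is convolutional, since clipping is piecewise linear jointly in its argument and its level. Define $r$ in the same way, using the means for $X'$ and $U$.

Let $R\to\infty$. By the ergodic theorem, $\chi(Y)=1$ with probability tending to one, so $X+t[Y]\to X'$ in $L^2$ at each site. The window averages of these two processes differ in $L^2$ by at most their single-site distance, whatever the value of $R$. The gate in $r$ thus also selects its first branch with probability tending to one. As $r_1$ is Lipschitz and all conditioners are uniformly bounded, the output converges in $L^2$ to that of $(t_1,r_1)$.

The same argument shows that the inverse layers, applied to $(U,V)$, converge in $L^p$ to those of $(t_2,r_2)$. For large $R$ the single pair $(t,r)$ therefore satisfies the conclusions of both propositions.

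*Step 3: Limits.* Let $T$ consist of these layers, normalized by $\sigma_-$ and $\tau$. Since $\sigma_+^2/\sigma_-^2=e^{6\varepsilon/a}$, formula (1) gives
$$\Delta(P,T)\le\tfrac a2\big(e^{6\varepsilon/a}-1\big)-\varepsilon .$$
By Lemma 11, $\bar h(Q_T)=\gamma(\sigma_-,\tau)=\bar h(P)-\varepsilon$.

Let $\varepsilon\to0$ and $n\to\infty$, using a sequence $(\varphi_m)$ that determines weak convergence of all finite marginals. This proves (a), (c) and weak convergence. The bound on $\|W_0^*\|_p$, together with weak convergence, makes the $p$th powers uniformly integrable. Part (b) follows. ∎

## Appendix C: Three-Layer Proofs

### C.1 Revealing the Component

**Lemma 20.** *Let $W$ have finite second moment, with $X$ aperiodic. There is a dense set of conditioners $u$, in $L^2$ of the law of $X$, for which every shift-invariant function of $W$ is almost surely a Borel function of $Y+u[X]$.*

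*Proof.* Modulo null sets, the invariant $\sigma$-field is countably generated. It is therefore generated by one invariant variable $I\in[0,1]$. Let $O_\varepsilon$ be the set of $u$ for which some Borel function $g$ satisfies $\mathbb E|I-g(Y+u[X])|<\varepsilon$. By Lemma 10(a), $g$ can be taken convolutional and hence Lipschitz, so $O_\varepsilon$ is open. We show that it is dense. Baire's theorem then makes $\bigcap_nO_{1/n}$ dense, which proves the lemma.

Replacing $Y$ by $Y+u[X]$ preserves the hypotheses, so it suffices to find members of $O_\varepsilon$ near zero. By martingale convergence there are a finite window $\Lambda$, a Borel map $m(X)\in\{1,\dots,N\}$, and a function $g_0$ with values in $[0,1]$ such that
$$\xi=|I-g_0(m(X),Y_\Lambda)|\quad\text{satisfies}\quad\mathbb E\xi<\varepsilon/2 .$$
Take tiles determined by $X$ from Lemma 12 for this $\xi$, and pulse heights for $Y$ with $p=2$. Let $u[X]_i$ equal $3\rho_k\,m(\theta_iX)$ in the first channel when $i$ is an anchor, and zero otherwise. Then $\mathbb E|u(X)|^2\le9N^2\rho_k^2/k\to0$.

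On the event in (6), round the first channel of $Y+u[X]$ to the nearest multiple of $3\rho_k$. This recovers both $u[X]$ and $Y$ on $[-2\ell,2\ell]^d$. For large $\ell$ we can thus find the anchor $i$ of the tile containing the origin and evaluate $g_0$ at $\theta_iW$. Since $I$ is invariant, the expected error of this estimate is at most
$$k\,\mathbb E[\xi;\ 0\text{ is an anchor}]+o(1)<\varepsilon .\qquad∎$$

### C.2 Affine Flows

*Proof of Theorem 8.* *Step 1: The first layer.* Replace $Y$ by $Y+u[X]$, with $u$ from Lemma 20. By Lemma 11 the new field is regular and has the same entropy rate. We keep the name $W$ for it. Every invariant variable is now a function of $Y$.

*Step 2: Equalizing the entropy.* Fix $\varepsilon>0$ and take $H$, $C$ and $\Phi_B$ from Lemma 15. Put $\hat H=\varepsilon\lceil H/\varepsilon\rceil$ and $\tilde X=e^{-\hat H/a}X$. Since $H$ is bounded below, $\tilde X_0\in L^2$. Define
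$$A_B=\bigcup_{j\in\mathbb Z,\ |j|\le k}\big\{(x,y):\Phi_B(e^{j\varepsilon/a}x,y)\le k(j+1)\varepsilon\big\},$$
and define $A_B^+$ in the same way with $j+2$ in place of $j+1$.

The choice $j=\hat H/\varepsilon$ shows that $(\tilde X_B,Y_B)\in A_B$ with probability tending to one. The $j$th set in $A_B^+$ has volume at most $e^{-kj\varepsilon}e^{k(j+2)\varepsilon}$, so $\operatorname{vol}A_B^+\le(2k+1)e^{2k\varepsilon}$. Hence $(\tilde X,Y)$ is $3\varepsilon$-thin, with $\eta=\varepsilon/C$.

*Step 3: The remaining layers.* Proposition 18 gives $t,r$ for $(\tilde X,Y)$ with $\gamma(\sigma,\tau)=4\varepsilon$. Because $\hat H$ is an invariant function of $Y$, the updates
$$X'=e^{-\hat H/a}X+t[Y],\qquad Y'=Y-r[X']$$
are one affine and one additive layer with Borel conditioners. Their total log-scale is $\lambda_0'=-\hat H$, which is integrable and bounded above. Apply Lemma 10 to all three layers, with an error of at most $\varepsilon$ in the mean log-scale. By (2), the resulting flow satisfies
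$$\Delta(P,T)\le4\varepsilon+\mathbb E\hat H+\varepsilon-\bar h(P)\le7\varepsilon .\qquad∎$$

### C.3 Additive Flows on Mixtures

*Proof of Theorem 7.* Assume all $\pi_j>0$, and put $m=\sum_j\pi_je^{2h_j/c}$. The entropy of a finite mixture differs from the average entropy of its components by at most the entropy of $\pi$. Thus $\bar h(P)=\sum_j\pi_jh_j$.

*Lower bound.* For an additive flow, $\lambda_0$ is constant. By Lemma 11, $Z$ has entropy rate $h_j+\lambda_0$ under $P_j$. The Gaussian bound on entropy gives
$$\mathbb E_{P_j}|Z_0|^2\ge\frac c{2\pi e}\,e^{2(h_j+\lambda_0)/c}.$$
Average over $j$ and apply (3).

*Upper bound.* Distinct ergodic laws live on disjoint invariant sets, so the component index $J$ is an invariant function of $W$. Use Lemma 20 as the first layer to make $J$ a function of $Y$. The components remain ergodic and keep their entropy rates.

Put $R=e^{h_J/c}$. Give the components the tilted weights $\pi_je^{2h_j/c}/m$, and consider the field $W/R$. Each of its components has entropy rate zero. Taking unions of the sets in Corollary 17 shows that it is $\varepsilon$-thin. Proposition 18 gives $t,r$ for this field with $\gamma(\sigma,\tau)=2\varepsilon$. Under the original weights, the outputs
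$$X'=X+R\,t[Y/R],\qquad Y'=Y-R\,r[X'/R]$$
therefore satisfy $\mathbb E|X_0'|^2<am\sigma^2$ and $\mathbb E|Y_0'|^2<bm\tau^2$.

The first of these updates is an additive layer. The second is one if $J$ is a function of $X'$. To arrange this, apply Lemma 20 to $(X',Y)$ with the halves exchanged, and include the resulting small function of $Y$ in the update of $X$. Since $r$ is Lipschitz, the strict inequalities persist.

Lemma 10 and (2) now give an additive flow of depth three with
$$\Delta(P,T)\le\gamma(\sigma\sqrt m,\tau\sqrt m)-\bar h(P)=\tfrac c2\log m-\sum_j\pi_jh_j+2\varepsilon .$$
Identity layers extend the bound to every $L\ge3$. The last assertion of the theorem is the equality case of Jensen's inequality. ∎
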